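# Bandits with vector losses and a general objective: Classifying the minimax regret

Claude

*Autonomous unpublished manuscript*

## Abstract

In many bandit applications a pull produces several losses, and the learner is judged by a function $\phi$ of their averages. Shang, Shao and Qian (2020) found a regret of order $T^{2/3}$ when $\phi$ is the maximum of the relative losses, and asked about other functions. We study this question for (a) absolute losses and (b) relative losses, with $K$ arms and $T$ rounds.

For (a), we classify all non-constant Lipschitz objectives. The minimax regret is $\Theta(\sqrt{KT})$ if $\phi$ is quasi-convex and $\Theta(K^{1/3}T^{2/3})$ otherwise. In the second case the horizon must be known: without it, the optimal worst-case rate for fixed $K$ is
$$\frac{T}{\log T\cdot\log\log T\cdot\log\log\log T\cdots}.$$
These results also cover risk criteria such as CVaR and mean–variance.

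For (b), we show that every norm has regret $\Theta(K^{1/3}T^{2/3})$ unless it is linear on the positive orthant. For strongly increasing objectives, we characterize the rate up to logarithms through a geometric modulus. Every exponent in $[1/2,2/3]$ occurs.

## 1 Introduction

In a stochastic multi-armed bandit, a learner pulls one of $K$ arms in each of $T$ rounds and sees a noisy loss for that arm only. The loss is often a vector, with one entry for each criterion or each affected group. Performance is then measured by a function $\phi$ of the average loss vector, and is compared with the best fixed mixture of arms. Risk-averse bandits have the same form, with a distribution function in place of the vector.

The function $\phi$ may be applied to the *absolute* losses. It may also be applied to the *relative* losses, in which each entry is compared with the best arm for that entry. Shang et al. (2020) introduced the second model with $\phi=\max$, and left general objectives open. We ask which properties of $\phi$ determine the regret.

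Two arms with losses close to $(1,0)$ and $(0,1)$ show what can happen. If $\phi=\max$, an average of good mixtures is good, so the learner may keep revising its plan. If $\phi=\min$, either arm alone is nearly optimal, but their even mixture is bad. The learner has to commit to one arm, and a later change of mind drags its average through the bad region. We prove that, for absolute losses, every non-constant Lipschitz objective behaves like one of these two.

Relative losses bring a second difficulty. The reference point is determined by arms that may be costly to pull, so it also matters how the minimizers of $\phi$ react to a translation.

**Table 1: Optimal regret.** The functions $\Lambda$ and $\Psi$ are defined in Section 2. A tilde hides logarithms. The last two rows allow a constant-factor change in the range of the losses (see Corollary 12).

| Losses | Objective | Known horizon | Unknown horizon |
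|---|---|---|---|
| absolute | quasi-convex, non-constant | $\Theta(\sqrt{KT})$ | $\tilde\Theta(\sqrt{KT})$ |
| absolute | not quasi-convex | $\Theta(K^{1/3}T^{2/3})$ | $\Theta(T/\Lambda(T/K))$ |
| relative | norm, linear on the orthant | $\Theta(\sqrt{KT})$ | $\tilde\Theta(\sqrt{KT})$ |
| relative | any other norm | $\Theta(K^{1/3}T^{2/3})$ | $\Theta(K^{1/3}T^{2/3})$ |
| relative | strongly increasing, quasi-convex | $\tilde\Theta(\Psi)$ | $\tilde\Theta(\Psi)$ |
| relative | strongly increasing, not quasi-convex | $\Theta(K^{1/3}T^{2/3})$ | $\Theta(T/\Lambda(T/K))$ |

**Related work.** For convex Lipschitz objectives of absolute losses, Agrawal and Devanur (2014) obtain regret $\tilde O(\sqrt{KT})$; see also Berthet and Perchet (2017) and Busa-Fekete et al. (2017). Our basic algorithm is the optimistic rule of Agrawal and Devanur, with confidence radii in the style of MOSS (Audibert and Bubeck, 2009).

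Non-convex objectives have mostly been studied as risk criteria. For mean–variance, Sani et al. (2012) give a $T^{2/3}$ upper bound and Vakili and Zhao (2016) a $T^{2/3}$ lower bound. Zimin et al. (2014), Cassel et al. (2018) and Tatlı et al. (2025) give upper bounds for wider families of criteria. For relative losses, our lower bounds build on the idea of Shang et al. (2020) of hiding the reference point in costly arms. Pareto regret (Drugan and Nowé, 2013; Guan and Xu, 2026) is a different performance measure, which does not fix a trade-off between the criteria.

Classifications of minimax regret are known for partial monitoring (Bartók et al., 2014) and feedback graphs (Alon et al., 2015). Lattimore (2022) finds a continuum of exponents in infinite partial monitoring. Here the feedback is ordinary bandit feedback, and only the objective varies.

For additive regret, a doubling trick removes the need to know $T$ (Besson and Kaufmann, 2018). That the horizon can matter for non-convex targets is familiar from weak approachability (Vieille, 1992). Products of iterated logarithms appear in the universal prior of Rissanen (1983), and randomly shifted grids in online search (Kao et al., 1996). To our knowledge, neither the classification nor the unknown-horizon rate was known before.

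**Contributions.**

- We determine the minimax regret of every Lipschitz objective of the absolute losses, up to factors independent of $K$ and $T$.
- We find the exact order of the best horizon-free guarantee for every Lipschitz objective that is not quasi-convex. It is sublinear, but larger than $T^{1-c}$ for every $c>0$.
- For relative losses, we settle all norms and characterize strongly increasing objectives. For each $p\in[1,2]$ we exhibit a convex objective with regret $\Theta(K^{p/(2+p)}T^{2/(2+p)})$.

**Outline.** Section 2 sets up the problem. Sections 3 and 4 treat absolute and relative losses, each giving lower bounds first and matching algorithms afterwards. Section 5 lists what remains open.

## 2 Problem formulation

Let $\mathcal X$ be a compact convex subset of a normed space, and let $(\nu_x)_{x\in\mathcal X}$ be a known family of distributions. A bandit model is a tuple $\ell=(\ell_1,\dots,\ell_K)\in\mathcal X^K$. At round $t$, a possibly randomized algorithm pulls an arm $A_t$ and observes an independent sample from $\nu_{\ell_{A_t}}$. We assume $T\ge K\ge2$ and the following.

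**(A1)** There are $\sigma\ge\operatorname{diam}\mathcal X$ and $\mathcal X$-valued estimators $\hat x_n$, based on $n$ samples from $\nu_x$, such that $\mathbb P(\|\hat x_n-x\|>s)\le2e^{-ns^2/\sigma^2}$ for all $x$, $n$ and $s\geq 0$.

**(A2)** For every segment $x_s=(1-s)x_0+sx_1$ in $\mathcal X$ and every compact interval $I\subset(0,1)$, there is a constant $C$ such that $\mathrm{KL}(\nu_{x_s},\nu_{x_{s'}})\le C(s-s')^2$ for $s,s'\in I$.

There are two main examples.

- *Vector losses.* Here $\mathcal X=[0,B]^d$ with the $\ell^\infty$-norm. The coordinates are independent unit-variance Gaussians, or Bernoulli variables when $B=1$. Clipped empirical means satisfy (A1) with $\sigma=\max\{B,\sqrt{2\log_2(2d)}\}$, and (A2) is immediate.
- *Risk criteria.* Here $\mathcal X$ is the set of distribution functions on $[0,1]$ with the $L^1$-norm, and $\nu_F$ is the law with distribution function $F$. The Dvoretzky–Kiefer–Wolfowitz inequality $\mathbb P(\|\hat F_n-F\|_\infty>s)\le2e^{-2ns^2}$ (Massart, 1990) gives (A1) with $\sigma=1$. By data processing, the divergence in (A2) is at most that between Bernoulli laws with means $s$ and $s'$.

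### 2.1 Some notations

For a weight $\omega$ in the simplex $\Sigma_K$, put $\ell_\omega=\sum_k\omega_k\ell_k$. Let $\bar\ell_T=\frac1T\sum_{t\le T}\ell_{A_t}$, and let $N_{t,k}$ count the pulls of arm $k$ in the first $t$ rounds.

A function is *quasi-convex* if all its sublevel sets are convex. For vectors, inequalities, the minimum $\wedge$, and the positive and negative parts $u_\pm$ are taken coordinatewise. Positive constants $c,C$ may change from line to line. They may depend on the objective and the observation model, but never on $K$ or $T$.

Define $\Lambda$ on $[1,\infty)$ by
$$\Lambda(x)=1\quad(1\le x\le e),\qquad \Lambda(e^x)=x\Lambda(x)\quad(x\ge1).$$
Thus $\Lambda(x)=\log x\cdot\log\log x\cdots$, where only the factors larger than one are kept.

**Lemma 1.** *The function $\Lambda$ is continuous and nondecreasing. For $a,x\ge1$,*
$$\Lambda(ax)\le a\Lambda(x),\qquad \Lambda(x^a)\le a^2\Lambda(x).$$
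*Moreover, $S(x)=\int_1^x\frac{ds}{s\Lambda(s)}$ satisfies $S(e^x)=S(x)+1$.*

*Proof.* Continuity and monotonicity follow by induction over the intervals $[1,e],[e,e^e],\dots$. Inside these intervals, put $g(x)=x\Lambda'(x)/\Lambda(x)$. Then $g=0$ on $(1,e)$ and $g(e^x)=(1+g(x))/x$. Hence $g\le1$, which gives the first inequality.

For the second we may assume $x\ge e$, and then $\Lambda(x^a)=a\log x\cdot\Lambda(a\log x)\le a^2\Lambda(x)$. Finally, $S(e^x)-S(x)$ has derivative zero and equals $1$ at $x=1$. ∎

### 2.2 Absolute losses

**Definition 2 (regret).** For a continuous objective $\phi:\mathcal X\to\mathbb R$, let
$$v^\star=\min_{\omega\in\Sigma_K}\phi(\ell_\omega),\qquad R_T=T\big(\phi(\bar\ell_T)-v^\star\big)\ge0.$$
The minimax regret is $\mathfrak R(T,K)=\inf_{\mathcal A}\sup_\ell\mathbb E[R_T]$, where the infimum is over algorithms.

An algorithm is *anytime* if it does not receive $T$. We say that the *anytime rate* is $r(T,K)$ if both of the following hold:

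- some anytime algorithm has $\sup_\ell\mathbb E[R_T]\le Cr(T,K)$ for all $T\ge K$;
- every anytime algorithm has $\sup_\ell\mathbb E[R_T]\ge cr(T,K)$ for infinitely many $T$.

### 2.3 Relative losses

Here we take Gaussian vector losses with $B\ge1$, $d\ge2$ and $K\ge4$. The *ideal point* is $m=\ell_1\wedge\dots\wedge\ell_K$, and the relative loss of arm $k$ is $\ell_k-m$.

For a 1-Lipschitz $\phi:\mathbb R_+^d\to\mathbb R$, the regret is that of Definition 2 with $\phi(\cdot-m)$ in place of $\phi$. We write $\mathfrak R^{\rm rel}_B(T,K)$ for the minimax regret. The performance measure of Shang et al. (2020) is the case $B=1$, $\phi=\|\cdot\|_\infty$.

We call $\phi$ *strongly increasing*, with constant $\gamma\in(0,1]$, if $\phi(x+y)\ge\phi(x)+\gamma\|y\|$ for all $x,y\ge0$.

**Definition 3 (translation modulus).** Let $\rho_B(\varepsilon)$ be the maximum of $\phi(x+u)-\phi(y+u)$ over all $x,y,u$ such that
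$$x,\ y,\ x+u,\ y+u\in[0,B]^d,\qquad\|u\|\le\varepsilon,\qquad \phi(x)=\min_{[x,y]}\phi,$$
where $[x,y]$ is the segment from $x$ to $y$. Put
$$\Psi_B(T,K)=\sqrt{KT}+\sup_{0<\varepsilon\le1}\min\{K/\varepsilon^2,\ T\rho_B(\varepsilon)\}.$$

The modulus measures how much is lost by optimizing against an ideal point that is wrong by $\varepsilon$.

## 3 Absolute losses

### 3.1 Worst-case lower bounds

We use a standard change of measure. Fix an algorithm, a horizon $T$, a set $G$ of arms and a number $n$. The *truncated run* stops after round $T$, or just before a pull that would bring the number of pulls in $G$ above $n$. Let $\tilde N_k$ count its pulls of arm $k$.

**Lemma 4.** *Suppose that $\sum_k\mathbb E_\ell[\tilde N_k]\,\mathrm{KL}(\nu_{\ell_k},\nu_{\ell'_k})\le1/8$. Then $|\mathbb P_\ell(E)-\mathbb P_{\ell'}(E)|\le1/4$ for every event $E$ of the first $T$ rounds on which $G$ is pulled at most $n$ times.*

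*Proof.* The truncated run determines $E$. By the chain rule, the sum is the divergence between the two laws of that run (see Kaufmann et al., 2016). Apply Pinsker's inequality. ∎

**Theorem 5.** *Let $\phi$ be continuous.*

*(a) If $\phi$ is not constant, then $\mathfrak R(T,K)\ge c\sqrt{KT}$.*

*(b) If $\phi$ is not quasi-convex, then $\mathfrak R(T,K)\ge cK^{1/3}T^{2/3}$.*

*(c) If $\phi$ is not quasi-convex, then for every anytime algorithm and every integer $n\ge4$ there are a model and a time $T\in[Kn,Ke^n]$ such that*
$$\mathbb E[R_T]\ge\frac{cT}{\Lambda(T/K)}.$$
*The constant $c$ depends neither on $n$ nor on the algorithm.*

*Proof.* All arms will lie on one segment $(x_s)_{s\in[0,1]}$. We identify $x_s$ with $s$ and write $f(s)=\phi(x_s)$.

*Part (a).* Choose the segment and $0<s_0<s_+<1$ with $f(s_0)>f(s_+)$. For $v$ strictly between these two values, let
$$b(v)=\min\{s\in[s_0,s_+]:f(s)\le v\}.$$
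This function is monotone, so it has a finite derivative at some $v$. Fix such a $v$ and write $b=b(v)$. For some $M>0$ and all small $\varepsilon$, we have $b(v-\varepsilon)\le b+M\varepsilon$ and $b-M\varepsilon\ge s_0$.

The model $\ell^0$ puts every arm at $b-M\varepsilon$. The model $\ell^k$ moves arm $k$ to $b(v-\varepsilon)$. Under $\ell^k$, if $N_{T,k}\le T/2$ then $\bar\ell_T\in[s_0,b]$, where $f\ge v$. In that case $R_T\ge T\varepsilon$.

The numbers $\mathbb P_0(N_{T,k}>T/2)+\mathbb E_0[N_{T,k}]/(4T)$ sum over $k$ to at most $5/4$. So some $k$ satisfies
$$\mathbb P_0(N_{T,k}\le T/2)\ge3/8,\qquad\mathbb E_0[N_{T,k}]\le5T/K.$$
Take $\varepsilon=c\sqrt{K/T}$ with $c$ small. By (A2) and Lemma 4 without truncation, $\mathbb P_k(N_{T,k}\le T/2)\ge1/8$. Hence $\mathbb E_k[R_T]\ge T\varepsilon/8$.

*The models for (b) and (c).* Choose the segment and $0<s_-<s_0<s_+<1$ with $f(s_0)>\max\{f(s_-),f(s_+)\}$. For $v$ strictly between the two sides of this inequality, define $b(v)$ as above and
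$$a(v)=\max\{s\in[s_-,s_0]:f(s)\le v\}.$$
Then $f=v$ at $a(v)$ and $b(v)$, and $f>v$ between them.

Fix a level $v$ at which both monotone functions have finite derivatives. Write $a=a(v)$, $b=b(v)$ and $w=b-a$. For some $M>0$ and all small $\varepsilon$,
$$a-a(v-\varepsilon)\le M\varepsilon,\qquad b(v-2\varepsilon)-b\le M\varepsilon,\qquad M\varepsilon\le w/8.$$
Let $\Delta=\min_{[a+w/8,\,b-w/8]}f-v$. It is positive and does not depend on $\varepsilon$.

The model $\ell^0$ puts arm 1 at $a(v-\varepsilon)$ and the arms of $G=\{2,\dots,K\}$ at $b$. For $k\in G$, the model $\ell^k$ moves arm $k$ to $b(v-2\varepsilon)$. The divergence between the two laws of arm $k$ is at most $C\varepsilon^2$.

Let $\eta_t$ be the fraction of the first $t$ pulls spent in $G$. In all these models, $|\bar\ell_t-(a+\eta_tw)|\le M\varepsilon$. This gives three facts.

1. Under $\ell^0$, if $\eta_t\ge M\varepsilon/w$ then $\bar\ell_t\in[a,b]$, so $R_t\ge t\varepsilon$.
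2. Under $\ell^k$, if $\eta_t\le3/4$ then $\bar\ell_t\in[a(v-\varepsilon),b]$, where $f\ge v-\varepsilon$. So $R_t\ge t\varepsilon$.
3. Under any of the models, if $1/4\le\eta_t\le3/4$ then $R_t\ge t\Delta$.

*Part (b).* Truncate at $TM\varepsilon/w$ pulls of $G$. Some $k\in G$ has $\mathbb E_0[\tilde N_k]\le2TM\varepsilon/(wK)$. With $\varepsilon=c(K/T)^{1/3}$ and $c$ small, Lemma 4 applies to $E=\{\eta_T\le M\varepsilon/w\}$. It gives $\mathbb P_0(E^c)+\mathbb P_k(E)\ge3/4$. By facts 1 and 2, one of the two models has $\mathbb E[R_T]\ge3T\varepsilon/8$.

*Part (c).* Put $t_0=Kn$, $t_1=\lfloor Ke^n\rfloor$ and $\varepsilon=c_1/\sqrt n$, with $c_1$ small. Some $k\in G$ has $\mathbb E_0[N_{t_0,k}]\le2n$, so Lemma 4 gives
$$\mathbb P_0(\eta_{t_0}\ge1/2)+\mathbb P_k(\eta_{t_0}<1/2)\ge3/4.$$
Let $q_t$ be the fraction of pulls on the wrong side, that is, $q_t=\eta_t$ under $\ell^0$ and $q_t=1-\eta_t$ under $\ell^k$. Fix one of these two models in which $\mathbb P(q_{t_0}\ge1/2)\ge3/8$, and put
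$$\theta=\max_{t_0\le t\le t_1}\frac{\Lambda(t/K)}{t}\,\mathbb E[R_t].$$
We must bound $\theta$ from below.

We have $\Lambda(t_1/K)\ge\Lambda(e^{n-1})\ge n-1\ge\sqrt n$. Facts 1 and 2 therefore give $\mathbb P(q_{t_1}\ge1/4)\le\theta/c_1$. If $\theta\ge c_1/8$, we are done. Otherwise the event $\{q_{t_0}\ge1/2,\ q_{t_1}<1/4\}$ has probability at least $1/4$.

On this event, let $t'$ be the last time in $[t_0,t_1]$ with $q_t\ge1/2$. Let $t''$ be the first later time with $q_t<1/4$. Since $|q_{t+1}-q_t|\le1/t$ and $t'\ge8$,
$$\frac14\le q_{t'}-q_{t''}\le\frac18+\sum_{t'<t<t''}\frac1t.$$
Every time in the last sum has $q_t\in[1/4,1/2]$. Taking expectations, then using fact 3 and Lemma 1, we get
$$\frac1{32}\le\sum_{t=t_0+1}^{t_1}\frac{\mathbb P(1/4\le q_t\le1/2)}{t}\le\frac\theta\Delta\sum_{t=t_0+1}^{t_1}\frac1{t\Lambda(t/K)}\le\frac\theta\Delta\big(S(e^n)-S(n)\big)=\frac\theta\Delta.$$
Thus $\theta\ge\min\{c_1/8,\Delta/32\}$. ∎

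### 3.2 Matching algorithms

All our upper bounds use one routine, Optimistic Mixtures (`OM`). Let $\hat\ell_{k,n}$ be the estimator of (A1) applied to the first $n$ samples of arm $k$, and let $\log_+=\max\{\log,0\}$.

> **Algorithm 1: `OM`**
>
> **Input:** horizon $T\ge K$ and a continuous objective $\psi$ on $\mathcal X$.
>
> Set $\beta_n=\sigma\sqrt{2\log_+(T/(Kn))/n}$. For $t=1,\dots,T$:
>
> 1. If arm $k$ has not been pulled, set $\mathcal C_{t,k}=\mathcal X$. Otherwise let $n$ be the largest power of two with $n\le N_{t-1,k}$, and set $\mathcal C_{t,k}=\{x\in\mathcal X:\|x-\hat\ell_{k,n}\|\le\beta_n\}$.
> 2. Let $z_t$ minimize $\psi$ over $P_t=\operatorname{conv}\bigcup_k\mathcal C_{t,k}$.
> 3. Write $z_t=\sum_k\omega_{t,k}\tilde\ell_{t,k}$ with $\omega_t\in\Sigma_K$ and $\tilde\ell_{t,k}\in\mathcal C_{t,k}$. Draw $A_t\sim\omega_t$.

For $n\ge K$, the routine `Explore`$(n)$ runs `OM` afresh for $n$ rounds with $\psi=\phi$. It returns one of $\omega_1,\dots,\omega_n$, chosen uniformly at random.

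Changing mixture at time $t$ may cause regret of order $t$ shortly afterwards. Our anytime algorithm, Random Tower (`RT`), therefore changes mixture very rarely and at unpredictable times.

> **Algorithm 2: `RT`**
>
> 1. Draw $U$ uniformly from $[0,1)$. Set $x_0=e^U$, $x_{j+1}=e^{x_j}$ and $\tau_j=\lceil Kx_j^4\rceil$.
> 2. Pull arm 1 until round $\tau_0$.
> 3. For $j=0,1,\dots$, run `Explore`$(\tau_j)$ in rounds $\tau_j+1,\dots,2\tau_j$. Then draw arms from its output until round $\tau_{j+1}$.

The schedule is consistent, because $e^x\ge ex$ implies $\tau_{j+1}\ge2\tau_j$.

### 3.3 Analysis of `OM` and `RT`

For any algorithm, let $\omega_t$ denote the conditional law of $A_t$ given the past. Then
$$\mathbb E\Big\|\sum_{t\le T}(\ell_{A_t}-\ell_{\omega_t})\Big\|\le\sigma\sqrt{KT}.\tag{1}$$
Indeed, the sum equals $\sum_kM_k(\ell_k-\ell_1)$, where the martingale sums $M_k=N_{T,k}-\sum_t\omega_{t,k}$ satisfy $\sum_k\mathbb E[M_k^2]\le T$.

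**Lemma 6.** *Run `OM` with any continuous objective, and put $w_t=\|z_t-\ell_{\omega_t}\|$.*

*(a) For each fixed $\omega\in\Sigma_K$ there is a random variable $\xi$ with $\mathbb E[\xi^2]\le8\sigma^2K/T$ such that $\operatorname{dist}(\ell_\omega,P_t)\le\xi$ for all $t$.*

*(b) We have $\mathbb E[(\sum_{t\le T}w_t)^2]\le C\sigma^2KT$, with $C$ universal.*

*Proof.* Draw an infinite sequence of samples for each arm in advance. Put $\mu=T/K$ and $Z_{k,n}=\|\hat\ell_{k,n}-\ell_k\|$. In this proof, $n$ ranges over powers of two. Integrating (A1) gives, for every $\beta\ge0$,
$$\mathbb E[(Z_{k,n}-\beta)_+^2]\le\frac{2\sigma^2}{n}e^{-n\beta^2/\sigma^2}.\tag{2}$$

(a) Let $\xi_k=\sup_n(Z_{k,n}-\beta_n)_+$. Since $\mathcal X$ is convex, $\operatorname{dist}(\ell_k,\mathcal C_{t,k})\le\xi_k$. By (2),
$$\mathbb E[\xi_k^2]\le2\sigma^2\Big(\sum_{n\le\mu}\frac n{\mu^2}+\sum_{n>\mu}\frac1n\Big)\le\frac{8\sigma^2}\mu.$$
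Take $\xi=\sum_k\omega_k\xi_k$.

(b) Let $D_t=\|\tilde\ell_{t,A_t}-\ell_{A_t}\|\in[0,\sigma]$. Its conditional mean given the past is at least $w_t$. The sum of the conditional means differs from $\sum_tD_t$ by a martingale of $L^2$-norm at most $\sigma\sqrt T$. It thus suffices to bound $\sum_tD_t$.

An arm is pulled at most $n$ times while its estimate uses $n$ samples. With $\alpha=\sigma/\sqrt\mu$, this gives
$$\sum_tD_t\le K\sigma+T\alpha+\sum_k\sum_nn\big(\beta_n+(Z_{k,n}-\alpha)_+\big).$$
By (2) and Minkowski's inequality, each inner sum has $L^2$-norm at most
$$\sigma\sum_{n\le\mu}\sqrt{2n\log(\mu/n)}+\sigma\sum_n\sqrt{2n}\,e^{-n/(2\mu)}\le C\sigma\sqrt\mu.$$
Summing over $k$ proves (b). ∎

**Theorem 7.** *Let $\phi$ be 1-Lipschitz. The following hold with a universal constant $C$.*

*(a) If $\phi$ is quasi-convex, `OM` has $\mathbb E[R_T]\le C\sigma\sqrt{KT}$. An anytime version has $\mathbb E[R_T]\le C\sigma\sqrt{KT\log T}$.*

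*(b) For every $\phi$, we have $\mathfrak R(T,K)\le C\sigma K^{1/3}T^{2/3}$.*

*(c) For every $\phi$ and every $T\ge K$, `RT` has $\mathbb E[R_T]\le C\sigma T/\Lambda(T/K)$.*

*Proof.* (a) Apply Lemma 6(a) to an optimal weight. Then $\phi(z_t)\le v^\star+\xi$ for all $t$. By quasi-convexity, the average of the $z_t$ satisfies the same inequality. Hence
$$R_T\le T\xi+\sum_tw_t+\Big\|\sum_t(\ell_{A_t}-\ell_{\omega_t})\Big\|,$$
and we conclude by Lemma 6 and (1).

For the anytime version, use the radius $2\sigma\sqrt{\log(2Kt)/n}$ at round $t$. Call the round *good* if $\ell_k\in\mathcal C_{t,k}$ for all $k$. By (A1) and a union bound, round $t$ is bad with probability at most $t^{-2}$.

In a good round, $\phi(z_t)\le v^\star$. Unless it is the first pull of $A_t$, we also have $D_t\le4\sigma\sqrt{2\log(2KT)/N_{t-1,A_t}}$. Consequently
$$\mathbb E\sum_tw_t\le\mathbb E\sum_tD_t\le C\sigma\sqrt{KT\log T}.$$
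In the bad rounds, replace $z_t$ by an optimal $\ell_\omega$. This changes $\sum_tz_t$ by at most $2\sigma$ in expectation. All the points now lie in the convex set $\{\phi\le v^\star\}$, and we conclude as before.

(b) The inequality $\phi(\ell_{\omega_t})\le v^\star+\xi+w_t$ needs no convexity. So the output $\hat\omega$ of `Explore`$(n)$ satisfies
$$\mathbb E[\phi(\ell_{\hat\omega})]-v^\star\le C\sigma\sqrt{K/n}.\tag{3}$$
If all pulls in rounds $\tau+1,\dots,T$ are drawn from $\hat\omega$, then (1) gives
$$\mathbb E[R_T]\le\sigma\tau+T\big(\mathbb E[\phi(\ell_{\hat\omega})]-v^\star\big)+\sigma\sqrt{KT}.\tag{4}$$
Take $\tau=n=\lceil K^{1/3}T^{2/3}\rceil$.

(c) Put $\mu=T/K$. Since $R_T\le\sigma T$, we may assume $\mu>2e^4$, so that $T>\tau_0$. Let $J$ be the index, determined by $U$, with $\tau_J<T\le\tau_{J+1}$. By (3) and (4), or trivially if $T\le2\tau_J$,
$$\mathbb E[R_T\mid U]\le2\sigma\tau_J+C\sigma Tx_J^{-2}+\sigma T/\sqrt\mu.\tag{5}$$

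We have $\mu\le2e^{4x_J}\le e^{5x_J}$, so Lemma 1 gives $\Lambda(\mu)\le25x_J^2$. It also gives $\Lambda(\mu)\le4\Lambda(\sqrt\mu)\le4\sqrt\mu$. This bounds the last two terms of (5).

For the first term, Lemma 1 shows that $S(x_j)=U+j$. Therefore, for every measurable $g\ge0$,
$$\mathbb E\sum_{j\ge0}g(x_j)=\int_1^\infty\frac{g(s)}{s\Lambda(s)}\,ds.$$
Now $\tau_J\le2Kx_J^4$ and $x_J\le\mu^{1/4}$. Splitting the integral at $\mu^{1/8}$ and using $\Lambda(\mu)\le64\Lambda(\mu^{1/8})$, we obtain
$$\mathbb E[\tau_J]\le2K\int_1^{\mu^{1/4}}\frac{s^3}{\Lambda(s)}\,ds\le2K\Big(\sqrt\mu+\frac\mu{\Lambda(\mu^{1/8})}\Big)\le\frac{CT}{\Lambda(\mu)}.\qquad∎$$

Theorems 5 and 7 prove the first two rows of Table 1.

### 3.4 Risk criteria

For a Lipschitz function $h$ on $[0,1]$, the *distortion criterion* is $\phi_h(F)=\int_0^1h(1-F(s))\,ds$. It is Lipschitz in $F$. CVaR at level $\alpha\in(0,1)$ is the case $h(p)=\min\{p/\alpha,1\}$.

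**Corollary 8.** *Let $h$ be Lipschitz and non-constant. If $h$ is convex, the minimax regret for $\phi_h$ is $\Theta(\sqrt{KT})$. Otherwise it is $\Theta(K^{1/3}T^{2/3})$, and the anytime rate is $T/\Lambda(T/K)$. The latter two rates also hold for mean plus any positive multiple of variance.*

*Proof.* If $h$ is convex, so is $\phi_h$. Suppose that $h$ is not convex. We show that $\phi_h$ is not quasi-convex; related facts appear in Debreu and Koopmans (1982) and Wakker (1994).

The function $h$ exceeds one of its chords somewhere. Subtract that chord, add $\delta p^2$ with $\delta>0$ small, and take an interior maximum $p_0$. For some $\alpha_0$ and all small $s$,
$$h(p_0+s)\le h(p_0)+\alpha_0s-\delta s^2.$$
Next choose a closed subinterval of $(0,1)$ that avoids $p_0$ and at whose endpoints $h$ takes different values. There is a smooth $g$ with nowhere vanishing derivative that exceeds $h$ at both endpoints and is below $h$ somewhere inside. At a maximum $p_1$ of $h-g$ we have, for small $s$,
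$$h(p_1+s)\le h(p_1)+\alpha_1s+Cs^2,\qquad\alpha_1=g'(p_1)\ne0.$$

Let $1-F_s$ be the nonincreasing step function that equals $p_0+s$ on a length $\theta\le1/2$, and $p_1-\frac{\theta\alpha_0}{(1-\theta)\alpha_1}s$ on the remaining length. Then $F_s$ is affine in $s$ near zero, and
$$\phi_h(F_s)\le\phi_h(F_0)-\theta\delta s^2+C\theta^2s^2.$$
For small $\theta$, this is a strict local maximum along a segment, which rules out quasi-convexity.

Mean–variance equals $m_1+\kappa(m_2-m_1^2)$ in terms of the first two moments, with $\kappa>0$. At an interior pair of moments, it has a strict maximum along the tangent to its level curve. So it is not quasi-convex either. Apply Theorems 5 and 7 after rescaling. ∎

In particular, among concave Lipschitz distortions with $h(0)=0$ and $h(1)=1$, only the mean admits $\sqrt T$ regret.

One may also evaluate the criterion on the empirical distribution of the observed losses. A pointwise martingale variance bound puts that distribution within $1/(2\sqrt T)$ of $\bar\ell_T$ in expectation. The expected regret then changes by $O(\sqrt T)$ only.

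## 4 Relative losses

We now work in the setting of Section 2.3. Norms used as objectives are rescaled to be 1-Lipschitz. We also use the following examples. For $p\in[1,2]$, let
$$\phi_p(x)=\frac1{2d}\sum_{i=1}^dx_i+\frac1{8d}h_p(x_1-x_2),\qquad h_p(s)=\int_0^{|s|}\min\{r,1\}^{p-1}\,dr.$$
Each $\phi_p$ is convex and 1-Lipschitz on $\mathbb R^d$, and strongly increasing with $\gamma=3/(8d)$.

### 4.1 Worst-case lower bounds

Our models have two useful arms, with relative losses $a$ and $b$. The other arms, called *anchors*, are costly and determine the ideal point.

Given $a,b,u\ge0$ and $H>0$, put $z_\lambda=(1-\lambda)a+\lambda b$. For $\lambda,\eta\in[0,1]$, define
$$\operatorname{gap}_u(\lambda,\eta)=\inf_{y\ge0,\ \|y\|\ge H/2}\phi\big((1-\eta)(z_\lambda+u)+\eta y\big)-\min_{\lambda'\in[0,1]}\phi(z_{\lambda'}+u).$$

**Lemma 9.** *Let $a,b,u^0,u^1\ge0$ satisfy $\|u^0\|,\|u^1\|\le\varepsilon$ and $\max\{\|a\|,\|b\|,H\}+\varepsilon\le B$. Suppose that, for some $\Delta,\eta_0>0$:*

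*(i) $\operatorname{gap}_0(\lambda,\eta)\ge\Delta$ whenever $\eta>\eta_0$;*

*(ii) $\operatorname{gap}_{u^0}(\lambda,\eta)\ge\Delta$ whenever $\lambda\ge1/2$, and $\operatorname{gap}_{u^1}(\lambda,\eta)\ge\Delta$ whenever $\lambda\le1/2$;*

*(iii) $20\,dT\eta_0\varepsilon^2\le K$.*

*Then $\mathfrak R^{\rm rel}_B(T,K)\ge T\Delta/8$.*

*Proof.* In the base model, $\ell_1=a+\varepsilon\mathbf 1$ and $\ell_2=b+\varepsilon\mathbf 1$. Split the other arms into two groups, each of size at least $K/5$. The arms of group $i\in\{1,2\}$ have loss $H\mathbf e_i+\varepsilon\mathbf 1$, where $\mathbf e_i$ is the $i$-th unit vector. The ideal point is $\varepsilon\mathbf 1$.

Subtracting $u\in\{0,u^0,u^1\}$ from one arm in each group moves the ideal point to $\varepsilon\mathbf 1-u$. Arms 1 and 2 then have relative losses $a+u$ and $b+u$. Every arm of group $i$ has relative loss at least $H\mathbf e_i$.

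Let $\eta$ be the fraction of pulls spent on anchors. Let $\lambda=N_{T,2}/(N_{T,1}+N_{T,2})$, with $0/0=0$. In the model with shift $u$, we have $R_T\ge T\operatorname{gap}_u(\lambda,\eta)$.

If $\mathbb P(\eta>\eta_0)\ge1/4$ in the base model, we are done by (i). Otherwise one of the events $\{\eta\le\eta_0,\lambda\ge1/2\}$ and $\{\eta\le\eta_0,\lambda\le1/2\}$ has probability at least $3/8$. Call it $E$, and let $u$ be the corresponding shift in (ii).

Truncate at $\eta_0T$ pulls of anchors. In each group, subtract $u$ from the arm with the fewest expected pulls in the truncated run. The divergence in Lemma 4 is at most
$$\frac{5\eta_0T}{K}\cdot\frac{d\varepsilon^2}2\le\frac18.$$
So $E$ has probability at least $1/8$ in the new model, where it forces $R_T\ge T\Delta$. ∎

**Theorem 10.**

*(a) If $\phi$ is a norm that is not linear on $\mathbb R^d_+$, then $\mathfrak R^{\rm rel}_1(T,K)\ge cK^{1/3}T^{2/3}$.*

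*(b) Let $\phi$ be strongly increasing, and put $B'=7B/\gamma$. Then*
$$\mathfrak R^{\rm rel}_{B'}(T,K)\ge c\,\Psi_B(T,K)/\log T.$$
*Moreover, the bounds of Theorem 5 for $\phi$ on $[0,B]^d$ with $K-2$ arms hold for relative losses with range $B'$ and $K$ arms.*

*(c) For $\phi=\phi_p$, we have $\mathfrak R^{\rm rel}_1(T,K)\ge cK^{p/(2+p)}T^{2/(2+p)}$.*

*Proof.* (a) We first find two non-parallel positive subgradients. The set
$$\mathcal G=\{g:\langle g,x\rangle\le\phi(x)\text{ for all }x\ge0\}$$
is closed, convex and bounded above. It contains a positive multiple of $\mathbf 1$, and $\phi(x)=\max_{g\in\mathcal G}\langle g,x\rangle$ for $x\ge0$.

Let $q$ be strictly below some point of $\mathcal G$, and let $g$ maximize $\prod_i(g_i-q_i)$ over $\mathcal G\cap\{g\ge q\}$. Then $g>q$. First-order optimality shows that $\phi(x)=\langle g,x\rangle$ at the positive vector with entries $x_i=1/(g_i-q_i)$.

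Taking $q=0$ yields a pair $g,x>0$. Since $\phi$ is not linear on the orthant, some point of $\mathcal G$ is not below $g$. Moving slightly from $g$ towards that point gives a positive element of $\mathcal G$ that is not below $g$. Choose $q>0$ strictly below this element, with $q\not\le g$. This yields a second pair $g',x'>0$, with $g'\neq g$.

The vectors $g$ and $g'$ are not proportional, because $\langle g',x\rangle\le\langle g,x\rangle$ and $\langle g,x'\rangle\le\langle g',x'\rangle$. So there is a small vector $w$ with
$$\langle g,w\rangle>0>\langle g',w\rangle,\qquad x+w\ge0,\qquad x'-w\ge0.$$
For a scale $s>0$, take $H=1/2$ and
$$a=s\big(x\wedge(x'-w)\big),\quad b=a+sw,\quad u^0=sx-a,\quad u^1=s(x'-w)-a.$$
These four vectors are nonnegative and have norm at most $Cs$. They satisfy
$$z_\lambda+u^0=s(x+\lambda w),\qquad z_\lambda+u^1=s\big(x'-(1-\lambda)w\big).$$

Let $c_1$ be one quarter of the smallest entry of $g$ and $g'$. Bounding $\phi$ from below by $\langle g,\cdot\rangle$ or $\langle g',\cdot\rangle$ gives
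$$\begin{aligned}\operatorname{gap}_0&\ge c_1\eta-Cs,\\ \operatorname{gap}_{u^0}&\ge(1-\eta)s\lambda\langle g,w\rangle+\eta\big(c_1-s\phi(x)\big),\\ \operatorname{gap}_{u^1}&\ge(1-\eta)s(1-\lambda)|\langle g',w\rangle|+\eta\big(c_1-s\phi(x')\big).\end{aligned}$$
For small $s$, conditions (i) and (ii) of Lemma 9 hold with $\Delta=cs$ and $\eta_0=\varepsilon=Cs$. Condition (iii) holds when $s$ is a small multiple of $(K/T)^{1/3}$.

(b) For a strongly increasing objective and $y,z\ge0$,
$$\phi\big((1-\eta)z+\eta y\big)\ge\phi(z)+\eta\big(\gamma\|y\|-\|z\|\big).\tag{6}$$
Take $H=6B/\gamma$. The right side is then at least $\phi(z)+B\eta$ whenever $\|z\|\le2B$ and $\|y\|\ge H/2$.

*Transfer of Theorem 5.* To a model with $K-2$ arms in $[0,B]^d$, add the anchors $H\mathbf e_1$ and $H\mathbf e_2$. The ideal point becomes zero. Any algorithm for this relative problem gives one for the absolute problem: when it requests an anchor, simulate the observation and pull arm 1 instead.

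This changes an average $(1-\eta)z+\eta y$ into $(1-\eta)z+\eta\ell_1$, whose objective is at most $\phi(z)+B\eta$. By (6), the objective does not increase. Removing the anchors does not decrease the optimal value. So at every time, the absolute regret is at most the relative regret. In particular, $\mathfrak R^{\rm rel}_{B'}(T,K)\ge c\sqrt{KT}$.

*The modulus.* Fix $\varepsilon\le1$, and let $(x,y,u)$ attain $r=\rho_B(\varepsilon)\le B$. By the bound just proved, we may assume $r\ge1/T$. The segment $[x,y]$ may contain a point that is optimal both before and after the shift by $u$. We shorten and tilt the segment to exclude this.

Put $f(t)=\min_{0\le t'\le t}\phi(x+u+t'(y-x))$ and $J=\lceil\log_2(2B/r)\rceil\le C\log T$. Then
$$f(1)\le f(0)-r,\qquad f(2^{-J})\ge f(0)-r/2.$$
With $s=r/(4J)$, some $t\in\{1,1/2,\dots,2^{1-J}\}$ therefore satisfies $f(t/2)\ge f(t)+2s$. Define
$$y_\lambda=x+\lambda t(y-x)+\lambda s\mathbf 1,\qquad0\le\lambda\le1.$$
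Since $x$ minimizes $\phi$ on $[x,y]$,
$$\phi(y_\lambda)\ge\phi(y_0)+\gamma s/2\qquad\text{for }\lambda\ge1/2.$$
By monotonicity and the Lipschitz property,
$$\phi(y_\lambda+u)\ge f(t/2)\ge\min_{\lambda'}\phi(y_{\lambda'}+u)+s\qquad\text{for }\lambda\le1/2.$$

Apply Lemma 9 with range $B'$ and
$$a=y_0-u_-,\qquad b=y_1-u_-,\qquad u^0=u_-,\qquad u^1=u_+.$$
The points $z_\lambda=y_\lambda\wedge(y_\lambda+u)$, $z_\lambda+u^0=y_\lambda$ and $z_\lambda+u^1=y_\lambda+u$ all lie in $[0,2B]^d$. By (6), the conditions of the lemma hold with
$$\Delta=\eta_0=\min\Big\{\frac{\gamma r}{8J},\ \frac K{20\,dT\varepsilon^2}\Big\}.$$
Take the supremum over $\varepsilon$.

(c) Take $H=1/2$, $a=u^1=\varepsilon\mathbf e_2$ and $b=u^0=\varepsilon\mathbf e_1$, with $\varepsilon\le\gamma/16$. The sum of coordinates is constant along each shifted segment. The difference $x_1-x_2$ equals $2\lambda\varepsilon$ at $z_\lambda+u^0$, and $-2(1-\lambda)\varepsilon$ at $z_\lambda+u^1$. By (6), anchors add at least $\gamma\eta/8$ to the objective.

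So (i) and (ii) hold with $\Delta=\varepsilon^p/(8dp)$ and $\eta_0=8\Delta/\gamma$. Condition (iii) holds when $\varepsilon$ is a small multiple of $(K/T)^{1/(2+p)}$. ∎

### 4.2 Matching algorithms

The algorithms first estimate the ideal point, and then run `OM` on the translated objective.

**Estimating the ideal point.** Let $n\ge K$. For each coordinate $i$, run `OM` for $n$ rounds with $\psi(x)=x_i$, and let $\tilde m_i$ be the average of the values $\psi(z_t)$. In the notation of Lemma 6,
$$m_i-\frac1n\sum_tw_t\le\tilde m_i\le m_i+\xi.$$
Thus $dn$ pulls give an estimate with
$$\mathbb E\|\tilde m-m\|^2\le CK/n.\tag{7}$$

**Additive regret.** Put $x_t=\ell_{\omega_t}-m$ and $R_T^+=\sum_{t\le T}(\phi(x_t)-v^\star)$. If $\phi$ is convex, or if it is strongly increasing and quasi-convex on $[0,B]^d$, then
$$\mathbb E[R_T]\le C\,\mathbb E[R_T^+]+\sigma\sqrt{KT}.\tag{8}$$
In the convex case this follows from Jensen's inequality and (1).

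In the other case, $\phi(0)\le v^\star\le\phi(x_t)$. So some $x_t'$ on the segment $[0,x_t]$ has $\phi(x_t')=v^\star$, and then $\|x_t-x_t'\|\le(\phi(x_t)-v^\star)/\gamma$. The average of the $x_t'$ has objective at most $v^\star$. Together with (1), this gives (8).

The terms of $R_T^+$ are nonnegative. Hence, if an algorithm is restarted with horizons $K,2K,4K,\dots$, its bounds on $\mathbb E[R^+]$ simply add up. All horizons used by time $T$ are at most $2T$.

**Theorem 11.**

*(a) For every 1-Lipschitz $\phi$, we have $\mathfrak R^{\rm rel}_B(T,K)\le CK^{1/3}T^{2/3}$, and an anytime algorithm achieves $CT/\Lambda(T/K)$. If $\phi$ is convex, an anytime algorithm achieves $CK^{1/3}T^{2/3}$.*

*(b) If $\phi$ is strongly increasing and quasi-convex on $[0,B]^d$, then $\mathfrak R^{\rm rel}_B(T,K)\le C\Psi_B(T,K)\log T$. An anytime algorithm achieves $C\Psi_B(T,K)\log^2T$.*

*(c) Let $\phi$ be convex and 1-Lipschitz on $\mathbb R^d$, and let $p\in[1,2]$. If $\phi(x+u)+\phi(x-u)-2\phi(x)\le C\|u\|^p$ for all $x,u$, then $\mathfrak R^{\rm rel}_B(T,K)\le CK^{p/(2+p)}T^{2/(2+p)}$.*

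*Proof.* (a) Modify `Explore`$(n)$ by dividing its budget into $d+1$ equal parts, rounded down. Use $d$ parts to compute $\tilde m$. Use the last part to run the original routine with the objective $\phi((x-\tilde m)_+)$. For $x\ge m$, this objective is within $\|\tilde m-m\|$ of $\phi(x-m)$.

By (7), the bound (3) still holds with a larger constant. If $n<(d+1)K$, it holds for any output. The proofs of Theorem 7(b) and (c) now apply unchanged.

The explore-then-commit algorithm also satisfies $\mathbb E[R_T^+]\le CK^{1/3}T^{2/3}$. Restarts and (8) give the claim for convex $\phi$.

(b) Write $\Psi=\Psi_B(T,K)$ and put $\varepsilon=\sqrt{K/\Psi}\le1$. Since $K/\varepsilon^2=\Psi$ exceeds the supremum in Definition 3, we must have $T\rho_B(\varepsilon)\le\Psi$.

Take the coordinatewise median of $O(\log T)$ independent estimates (7), each with $n=\lceil CK/\varepsilon^2\rceil$. By Chebyshev's and Hoeffding's inequalities, it is within $\varepsilon/2$ of $m$ with probability at least $1-1/T$. Subtract $\frac\varepsilon2\mathbf 1$ and take the positive part. With the same probability, the resulting vector $\hat m$ satisfies
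$$0\le\hat m\le m\le\hat m+\varepsilon\mathbf 1.\tag{9}$$
This phase takes at most $C\Psi\log T$ rounds. In any remaining rounds, run `OM` afresh, tuned for horizon $T$, on the box $\prod_i[\hat m_i,B]$ with $\psi=\phi(\cdot-\hat m)$.

Condition on the first phase and assume (9). The box contains all arms, so Lemma 6 applies. Let $\omega^\star$ be optimal for the true ideal point, and choose $y_t\in P_t$ within $\xi$ of $\ell_{\omega^\star}$. Put $m_t=m\wedge z_t\wedge y_t$. Then
$$\hat m\le m_t\le m,\qquad\|m-m_t\|\le w_t+\xi.$$
The point $z_t-\hat m$ minimizes $\phi$ on the segment $[z_t-\hat m,\,y_t-\hat m]$. Definition 3 with $u=\hat m-m_t$ gives
$$\phi(z_t-m_t)\le\phi(y_t-m_t)+\rho_B(\varepsilon).$$
By the Lipschitz property,
$$\phi(\ell_{\omega_t}-m)-v^\star\le\rho_B(\varepsilon)+3(w_t+\xi).$$
Sum over $t$ and use Lemma 6. Each round of the first phase costs at most $B$, and the failure of (9) costs at most $B$ in expectation. Hence $\mathbb E[R_T^+]\le C\Psi\log T$, and (8) gives the first claim.

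The function $\Psi_B$ is nondecreasing in $T$, and $\Psi_B(2T,K)\le2\Psi_B(T,K)$. Restarts therefore give the anytime bound.

(c) Put $n=\lceil K^{p/(2+p)}T^{2/(2+p)}\rceil$. If $dn>T/2$, the bound is trivial. Otherwise compute $\tilde m$ with $dn$ pulls, and run `OM` with $\psi=\phi(\cdot-\tilde m)$ in the remaining rounds.

The function $V(u)=\min_\omega\phi(\ell_\omega-m+u)$ is convex. Let $x=\bar\ell_T-m$, $u=m-\tilde m$ and $\delta=\phi(x+u)-V(u)$. By Theorem 7(a), $\mathbb E[\delta]\le Bdn/T+C\sqrt{K/T}$. Moreover,
$$\begin{aligned}\phi(x)&\le2\phi(x+u)-\phi(x+2u)+C\|u\|^p\\&\le2V(u)-V(2u)+2\delta+C\|u\|^p\\&\le V(0)+2\delta+C\|u\|^p.\end{aligned}$$
Here $V(0)=v^\star$, and $\mathbb E\|u\|^p\le C(K/n)^{p/2}$ by (7). The choice of $n$ gives the claim. ∎

**Corollary 12.** *For relative losses with $d\ge2$ and $T\ge K\ge4$, the following hold.*

*(a) Let $\phi$ be any norm. The minimax regret is $\Theta(\sqrt{KT})$ if $\phi$ is linear on $\mathbb R_+^d$, and $\Theta(K^{1/3}T^{2/3})$ otherwise.*

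*(b) Let $\phi$ be strongly increasing and not quasi-convex. For every sufficiently large $B$, the minimax regret is $\Theta(K^{1/3}T^{2/3})$ and the anytime rate is $T/\Lambda(T/K)$.*

*(c) Let $\phi$ be strongly increasing and quasi-convex. For every $B\ge7/\gamma$,*
$$\frac{c\,\Psi_{\gamma B/7}(T,K)}{\log T}\le\mathfrak R^{\rm rel}_B(T,K)\le C\,\Psi_B(T,K)\log T.$$

*(d) For $\phi_p$ and every $B\ge1$, the minimax regret is $\Theta(K^{p/(2+p)}T^{2/(2+p)})$. So every exponent of $T$ in $[1/2,2/3]$ is attained by a convex objective.*

*Proof.* For a linear objective the ideal point cancels from the regret, and Section 3 applies. For (d), the inequality $|h_p'(s)-h_p'(s')|\le2|s-s'|^{p-1}$, valid wherever the derivatives exist, gives the hypothesis of Theorem 11(c). The rest follows from Theorems 10 and 11. ∎

## 5 Discussion

For absolute losses, quasi-convexity alone decides the order of the minimax regret of a Lipschitz objective. It also decides whether knowing the horizon is worth a polynomial factor. For relative losses, the $T^{2/3}$ rate found by Shang et al. (2020) does not depend on the corners of the $\ell^\infty$-ball, since even the Euclidean norm has it. Faster rates arise when minimizers are stable under translation.

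Three questions remain open.

1. For quasi-convex objectives of absolute losses, our anytime upper and lower bounds differ by a factor $\sqrt{\log T}$.
2. The characterization by $\Psi$ assumes a strongly increasing objective, and loses logarithms and a constant factor in the range. Without that assumption some anchors may be cheap, and a sharp formula would have to account for their price.
3. Our lower bounds for absolute losses need only continuity, but we have not determined the rates for objectives that are not Lipschitz.
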